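# A Sharp Tractability Threshold for Graph-Smoothed Label Shift Estimation with Small, Known Confusion Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph-smoothed Bayesian black-box shift estimator (GS-B³SE) fits target class priors through a confusion matrix and smooths their logarithms over a label graph. Its objective, for a fixed confusion matrix and a fixed prior precision, has been claimed to be strongly geodesically convex. We show that this fails for three or more classes, and determine how much of it can be recovered.

Let $\delta$ be the largest ratio of an off-diagonal confusion rate to the diagonal entry of its row. Let $\ell$ be $\delta$ divided by the smallest predicted-class frequency, and put $\ell_\star=e^2/(1+e^2)\approx0.881$. For $K$ classes, if $\ell<\ell_\star(1-5\sqrt{K\delta})$, the problem is a convex program in squared logarithmic coordinates, on every connected graph. It then has one mode, computable in polynomial time. If $\ell$ may exceed $\ell_\star$ by any fixed amount, there can be exponentially many modes, and both optimization and posterior sampling are NP-hard. These lower bounds hold even for symmetric noise with arbitrarily small $K\delta$. For symmetric noise, the mode is unique whenever $\ell\le\ell_\star$, with no condition on $K\delta$.

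## 1 Introduction

Under label shift, class frequencies change between training and deployment while the class-conditional feature laws stay fixed. Black-box estimators recover the new frequencies from the confusion matrix of a trained classifier and its predictions on unlabelled data [1, 2]. Rare classes are the difficult part, because most predictions of a rare class may be false positives.

Kimura [3] addresses this with GS-B³SE, which puts a Gaussian prior with Laplacian precision on the log-frequencies. The data term is convex in the frequencies, and the penalty is convex in their logarithms. Theorem 2 of [3] asserts that the sum is strongly convex for the Fisher–Rao metric, with a modulus that grows with algebraic connectivity. A unique optimum and exponential convergence of the natural gradient flow are deduced from it.

The assertion is false, which leaves two questions. **(i) Geometry.** Is the objective convex in some other geometry? **(ii) Computation.** Where it is not, can the estimator still be computed?

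We answer both through a *leakage index* $\ell$, which compares false-positive rates with the frequency of the rarest predicted class. A class with many false positives has two competing explanations. Its predictions may be real, or they may be errors while the class is as rare as its neighbours on the graph. The competition creates two modes once the false-positive background can exceed the neighbours' frequency by a factor $e^2$. For symmetric noise with a small error rate, this is the point at which the precision of the rarest class falls below $1/(1+e^2)\approx11.9\%$.

**Contributions.** Throughout, the confusion matrix and the prior precision are fixed, as in Theorem 2 of [3].

i) For $K\ge4$, every connected graph and every positive invertible confusion matrix admit a histogram and a precision for which the objective has two separated modes (Theorem 1).

ii) We introduce coordinates in which the problem is convex for $\ell<\ell_\star(1-5\sqrt{K\delta})$, whatever the graph and the precision. For symmetric noise, we prove uniqueness up to and including $\ell_\star$ (Theorem 2).

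iii) We show that $\ell_\star$ cannot be raised. Beyond it, trees can produce $2^{\Omega(K)}$ global optima, and optimization and sampling are NP-hard on general weighted graphs (Theorem 3).

## 2 Related Literature

**Black-box shift estimation.** The likelihood formulation of label shift is a convex problem in the class frequencies [1, 4]. Ziegler and Czyż [5] give a Bayesian treatment. The graph prior, the objective studied here and the question of its geometry come from [3].

**Logistic-normal posteriors.** Than and Ho [6] compute the Hessian of the logistic-normal log-density in mixture coordinates. They study concavity at a random point when the precision matrix has a large smallest eigenvalue. Sontag and Roy [7] prove hardness results for inference with Dirichlet priors and general topic matrices. Carrillo et al. [8] show that even the Kullback–Leibler divergence need not be Fisher–Rao geodesically convex.

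**Hidden convexity and spin systems.** The Dirichlet energy of a positive function is convex in the square of that function. This fact is due to Benguria, Brezis and Lieb [9], and is closely tied to the uniqueness theorem of Brezis and Oswald [10]. We apply it to shifted log-frequencies, after the standard multinomial–Poisson transformation [11]. Our lower bound uses the Curie–Weiss double well [12]. It also uses the principle that a ferromagnet becomes hard when its magnetization is constrained; see Carlson et al. [13].

**Positioning of this work.** The convexity conditions in [3, 6] involve the spectrum of the prior precision. Ours involve only the classifier and the observed histogram. The hardness result uses an attractive prior and a confusion matrix that is an arbitrarily small rank-one perturbation of a multiple of the identity. We know of no earlier threshold for uniqueness or tractability of this objective.

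## 3 Preliminaries

**Problem setting.** Let $C$ be a column-stochastic $K\times K$ matrix with positive entries, where $C_{ji}$ is the probability of predicting $j$ on class $i$. Let $r$ be the histogram of $n'$ target predictions, with all $r_j>0$. Let $L$ be the Laplacian of a connected graph with weights $W_{ik}\in[0,1]$. For a prior precision $\tau>0$, put $\lambda=\tau/n'$. The objective of [3] is $F=n'f$, where

$$
f(q)=D_{\rm KL}[r\,\|\,Cq]+\frac\lambda2\,u^\top Lu,\qquad u=\log q,
$$

and $q$ ranges over the open simplex $\Delta$. Since $L\mathbf 1=0$, we may replace $u$ by the centred log-odds $\theta$. The posterior density of $\theta\in\mathbf 1^\perp$ is proportional to $e^{-F}$. A *mode* is a local minimizer of $f$. A global minimizer exists because the penalty is coercive in $\theta$.

**Leakage.** Define

$$
\delta=\max_{i\ne j}\frac{C_{ji}}{C_{jj}},\qquad r_*=\min_j r_j,\qquad \ell=\frac{\delta}{r_*},\qquad \varepsilon=K\delta,\qquad \ell_\star=\frac{e^2}{1+e^2}.
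$$

Every class has error rate at most $\varepsilon$, and $\varepsilon\le\ell$. If $r=Cq^\circ$ for a true prior $q^\circ$, each predicted class receives false-positive mass at most $\delta$. Its precision is therefore at least $1-\ell$.

*Symmetric noise* means

$$
C=\frac{I+b\mathbf 1\mathbf 1^\top}{1+Kb},\qquad b>0.
$$

In that case $\delta=b/(1+b)$, and $(Cq)_j$ is proportional to $q_j+b$.

## 4 Methodology

We first remove the simplex constraint. Put $B_{ji}=C_{ji}/C_{jj}$ for $i\ne j$, and $B_{jj}=0$. For $x\in(0,\infty)^K$, define

$$
G(x)=\sum_ix_i-\sum_jr_j\log\big(x_j+(Bx)_j\big)+\frac\lambda2(\log x)^\top L\log x .
$$

Writing $|x|=\sum_i x_i$, we have

$$
G(x)=f(x/|x|)+|x|-\log|x|+\text{const}. \tag{1}
$$

Hence $G$ and $f$ have the same critical points, and a near-minimizer of $G$ normalizes to a near-minimizer of $f$.

Next, choose a floor $x_0>0$. On $\{x:\min_i x_i>x_0\}$, use the *square-log coordinates*

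$$
z_i=h_i^2,\qquad h_i=\log(x_i/x_0).
$$

The penalty becomes $\frac\lambda2\sum_{i<k}W_{ik}(\sqrt{z_i}-\sqrt{z_k})^2$. This is convex in $z$ on every graph, because $\sqrt{z_iz_k}$ is concave.

The floor must be low enough to lie under every critical point, and high enough to make the data term convex. Given a margin $\gamma\in(0,1)$, we take

$$
x_0=\frac{\delta}{(1-\gamma)e^2},\qquad x_1=(1+e^2\gamma)x_0,
$$

and minimize $G$ over

$$
\Omega=\Big\{x:\ \min_ix_i\ge x_1,\quad \sum_i\max(x_i,ex_0)\le1+eKx_0,\quad \sum_j\frac{r_j}{x_j}\le K\Big(1+\frac\delta{x_1}\Big)\Big\}.
$$

The functions $\max(e^{\sqrt z},e)$ and $e^{-\sqrt z}$ are convex. Thus $\Omega$ is a compact convex set in the coordinates $z$.

## 5 Theory

All proofs are in Appendix A. The first result shows that no choice of graph gives convexity for all data.

**Theorem 1 (No graph is exempt).** *Let $K\ge4$. For every connected graph and every positive invertible $C$, there are a rational $r\in\Delta$ and $\lambda>0$ such that $f$ has at least two modes and a disconnected sublevel set.*

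A function that is convex along some path between each pair of points has connected sublevel sets. So an unconditional convexity theorem fails in every geometry.

The positive result rests on two lemmas. The first locates the critical points without reference to $L$ or $\lambda$.

**Lemma 1.** *Every critical point $q$ of $f$ satisfies $\min_iq_i\ge r_*-\delta$ and $\sum_jr_j/(q_j+\delta)\le K$.*

The second is the source of the constant $e^2$.

**Lemma 2.** *For $h>0$, put*

$$
D(h)=\frac1h-\frac{e^2}{e^h+e^2},\qquad \sigma(h)=\frac{1+e^2}{e^h+e^2}.
$$

*Then $D(h)\ge0$, and for every $s\ge\sigma(h)$,*

$$
1-\frac1h+sD(h)\ \ge\ \frac{e^h-1}{2(e^h+e^2)} .
$$

**Theorem 2 (Below the threshold).** *The following hold for every connected graph and every $\lambda>0$.*

*(a) If the noise is symmetric and $\ell\le\ell_\star$, then $f$ has exactly one critical point.*

*(b) Let $C$ be arbitrary. Suppose that $\ell\le(1-\gamma)\ell_\star$ and $\varepsilon\le\gamma^2/25$ for some $\gamma\in(0,1)$. Then $\Omega$ contains every critical point, and along every straight line in the coordinates $z$,*

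$$
\ddot G\ \ge\ \frac\gamma{40}\sum_i\frac{\dot x_i^2}{x_i}\qquad\text{on }\Omega. \tag{2}
$$

*Consequently $f$ has exactly one critical point. For rational input, including $\gamma$, a point with $F(q)\le\min F+\zeta$ can be computed in time polynomial in the input length and $\log(1/\zeta)$.*

A rational $\gamma$ as in (b) exists whenever $\ell<\ell_\star(1-5\sqrt\varepsilon)$. Since $\varepsilon\le\ell$, the choice $\gamma=0.9$ covers every instance with $\ell\le0.03$.

For the converse, we build a constant-size star whose centre has exactly two optimal states.

**Lemma 3 (A bistable star).** *Let $0<a<e^{-2}$. There are integers $R\ge2$ and $M\ge1$, and a real $w>0$, such that*

$$
g(U,u_1,\dots,u_M)=e^U-R\log(1+e^U)+\sum_{k=1}^M\Big[e^{u_k}-(1+a)\log(1+e^{u_k})+\frac w{2M}(U-u_k)^2\Big]
$$

*has exactly two global minimizers $X^\pm=(U^\pm,u^\pm,\dots,u^\pm)$. They satisfy $U^-<0<U^+$ and $u^-<u^+$. Moreover, for some $c>0$,*

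$$
g(X)-\min g\ge c\min\{1,\|X-X^-\|^2,\|X-X^+\|^2\}.
$$

**Theorem 3 (Above the threshold).** *Fix $\ell_0>\ell_\star$ and $\varepsilon_0>0$. Consider rational instances with symmetric noise, $\ell\le\ell_0$, $\varepsilon\le\varepsilon_0$, $r\in C\Delta$ and $n'=K^{40}$.*

*(a) For infinitely many $K$, there is such an instance on a weighted tree with at least $2^{cK}$ global minimizers, where $c=c(\ell_0)>0$. They lie in distinct components of one sublevel set.*

*(b) Finding $q$ with $F(q)\le\min F+K$ is NP-hard under polynomial-time Turing reductions.*

*(c) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples the set $\{j:q_j>b\}$ from its posterior law to within total variation $1/2$.*

The condition $r\in C\Delta$ says that the data fit the model exactly, so the unsmoothed problem is solved by inverting $C$. The proof also shows that (b) and (c) persist, under randomized reductions, when $r$ is a multinomial sample from $Cq^\circ$ for a worst-case $q^\circ$.

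**Corollary 1.** *Fix $\ell_0>0$.*

*(i) For symmetric noise, all instances with $\ell\le\ell_0$ have a unique mode if and only if $\ell_0\le\ell_\star$.*

*(ii) For general $C$ and sufficiently small $\varepsilon_0=\varepsilon_0(\ell_0)>0$, approximate minimization of $F$ over instances with $\ell\le\ell_0$ and $\varepsilon\le\varepsilon_0$ takes polynomial time if $\ell_0<\ell_\star$. It is NP-hard if $\ell_0>\ell_\star$.*

This follows directly from Theorems 2 and 3.

## 6 Interpretation via Information Geometry

The threshold does not mark the loss of Fisher–Rao convexity, which already fails at arbitrarily small leakage.

**Proposition 1.** *Let $K\ge3$. For every connected graph and all $C$, $r$ and $\lambda>0$, the second derivative of $f$ along Fisher–Rao geodesics of unit speed is unbounded below. The same holds along mixture geodesics with unit initial Fisher–Rao speed.*

The proof of Theorem 2 in [3] takes the Hessian of the penalty to be $J^\top LJ$, with $J=\partial\theta/\partial q$. This omits a term proportional to $-\operatorname{diag}(Lu)$, which also appears in the mixture Hessian of [6]. The omitted term is large and negative at a class that is much more frequent than its neighbours. Exponential coordinates do not help in general. There the data term is bounded and, for invertible $C$, nonconstant, so $f$ is nonconvex for small $\lambda$.

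Inequality (2) is a valid replacement. Its right-hand side is the Fisher metric on positive measures, as in [3], but the geodesics are the straight lines in $z$. The modulus for $n'G$ is $n'\gamma/40$ and does not depend on the graph.

The same constant governs the lower bound. Consider a class with background $b$ that is tied with strength $\omega$ to neighbours of frequency $be^{-\beta}$. Suppose it is predicted much more often than its background. With $U=\log(q_j/b)$, its leading energy is

$$
V_\omega(U)=-\log(1+e^U)+\frac\omega2(U+\beta)^2 .
$$

At $\omega=1/(2\beta)$,

$$
V_\omega(U)=\frac{U^2}{4\beta}-\log\big(2\cosh(U/2)\big)+\frac\beta4. \tag{3}
$$

This is the Curie–Weiss free energy, which has two wells exactly when $\beta>2$. At $\beta=2$, the neighbours have leakage close to $b/(b+be^{-2})=\ell_\star$.

## 7 Conclusion

With known and small confusion rates, the graph-smoothed objective has a sharp worst-case threshold at leakage $e^2/(1+e^2)$. Below it, square-log coordinates give a convex program on every connected graph. Above it, neither a reparametrization nor an algorithm can give a general polynomial-time guarantee unless $\mathrm P=\mathrm{NP}$.

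**Limitations and future work.** i) We fix $C$ and $\tau$, and do not analyse the hyperpriors of [3]. ii) For general $C$, the two bounds meet only as $K\delta\to0$. We do not know whether the factor $1-5\sqrt{K\delta}$ can be removed. iii) The hard instances use a large $\tau$, weak edges, and class frequencies that are not drawn from the prior. They do not show that typical instances are hard. iv) Below the threshold, we give an optimization algorithm but no sampler.

## Appendix A: Proofs

### Proof of Theorem 1

**The data.** Class 1 has degree $L_{11}>0$, and there are at least three other classes. After relabelling, $W_{1K}\le L_{11}/3$. Put $\mathcal Z=\{2,\dots,K-1\}$. Fix $\kappa>0$ so small that $s=\mathbf 1-\kappa C^{-\top}\mathbf 1_{\mathcal Z}$ is positive. For small $\lambda$, set

$$
T=\log(1/\lambda),\qquad \alpha=\lambda^{2/5},\qquad q^*=\alpha e_1+(1-\alpha)e_K,\qquad r_j=s_j(Cq^*)_j .
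$$

Since $C^\top s=\mathbf 1-\kappa\mathbf 1_{\mathcal Z}$, we have $\sum_jr_j=1$.

Use the coordinates $u_k=\log(q_k/q_K)$, so that $u_K=0$. Then

$$
\partial_kf=q_kA_k(q)+\lambda(Lu)_k,\qquad A_k(q)=1-\sum_j\frac{C_{jk}r_j}{(Cq)_j}.
$$

The map $A$ is Lipschitz on the closed simplex, uniformly in $\lambda$, and $A(q^*)=\kappa\mathbf 1_{\mathcal Z}$.

On the edge $q(t)=te_1+(1-t)e_K$, put $\varphi(t)=D_{\rm KL}[r\|Cq(t)]$. We have $\varphi'=A_1-A_K$ and $\sum_kq_kA_k=0$, so $A_1(q(t))=(1-t)\varphi'(t)$. Also $\varphi'(\alpha)=0$. Finally, $\varphi''$ is bounded below by a positive constant independent of $\lambda$, since columns $1$ and $K$ of $C$ differ.

**Two boxes.** By connectivity, there is $\psi$ with $\psi_K=0$ and $(L\psi)_k=1$ for $k\neq K$. Put $l=-2T\mathbf 1-\psi$. Both boxes require $l_k\le u_k\le-19T/20$ for $k\in\mathcal Z$. In addition,

$$
\text{box I: }\ l_1\le u_1\le-5T/8,\qquad\quad \text{box II: }\ \log(\alpha/2)\le u_1\le\log(2\alpha).
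$$

For small $\lambda$, the boxes are disjoint. On both, $u\ge l$, $q_k\sim e^{u_k}$, $Lu=O(T)$ and $q-q^*=O(\alpha)$. We check that $f$ increases outwards on every face.

- Suppose $u_k=l_k$. Then $(Lu)_k\le(Ll)_k=-1$ and $q_k=O(\lambda^2)$, so $\partial_kf<0$.
- Suppose $k\in\mathcal Z$ and $u_k=-19T/20$. Then $q_kA_k\sim\kappa\lambda^{19/20}\gg\lambda T$, so $\partial_kf>0$.
- Suppose $u_1=-5T/8$ in box I. Then $(Lu)_1\ge L_{11}T(\frac23\cdot\frac{19}{20}-\frac58)=L_{11}T/120$. Also $q_1A_1=O(\lambda^{5/8+2/5})=o(\lambda)$. So $\partial_1f>0$.
- Suppose $u_1$ is at either end of its range in box II. Then $q$ is within $O(\lambda^{19/20})$ of the edge. Hence $q_1A_1$ has the sign of $q_1-\alpha$, and its size is at least a constant times $\alpha^2\gg\lambda T$.

These strict inequalities survive a small perturbation of $r$ to a rational point. So the minimum over each box is attained only in its interior, which gives two modes. Take the larger of the two minimum values. Its sublevel set meets both boxes but avoids the boundary of the box attaining that value. It is therefore disconnected. ∎

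### Proof of Lemma 1

For $x>0$, write

$$
b_j=(Bx)_j,\qquad y_j=x_j+b_j,\qquad s_j=r_j/y_j,\qquad t_i=\sum_jB_{ji}s_j\ge0 .
$$

At a critical point $x=q$ of $G$, we have $b_j\le\delta$ and

$$
\lambda(Lu)_i=q_i(s_i+t_i-1).
$$

At an index minimizing $q_i$, the left side is nonpositive. Thus $s_i\le1$, and $q_i\ge r_i-\delta$. Dividing by $q_i$ and summing gives

$$
\sum_i(s_i+t_i-1)=\lambda\sum_{i<k}W_{ik}(u_i-u_k)(e^{-u_i}-e^{-u_k})\le0 .
$$

Hence $\sum_jr_j/(q_j+\delta)\le\sum_js_j\le K$. ∎

### Proof of Lemma 2

The inequality $D\ge0$ is equivalent to $1+e^{h-2}\ge h$. It therefore suffices to treat $s=\sigma$. Put $p=e^h/(e^h+e^2)$. Then $1-\sigma=p(1-e^{-h})$ and $\sigma\ge e^{-h}$, so

$$
1-\frac1h+\sigma D=(1-\sigma)\Big(1-\frac1h\Big)+\sigma p\ \ge\ p\Big(1-\frac{1-e^{-h}}h\Big)\ \ge\ \frac{p(1-e^{-h})}2 .
$$

The last step is the trapezoid bound $h^{-1}\int_0^he^{-t}\,dt\le(1+e^{-h})/2$. ∎

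### Proof of Theorem 2

Along a straight line in $z$, put $v_i=\dot h_i=\dot x_i/x_i$. Then $\ddot h_i=-v_i^2/h_i$.

**Part (a).** Let $q$ be a critical point. For a Lagrange multiplier $\mu$, it is a critical point on $(0,\infty)^K$ of

$$
G_\mu(x)=\sum_j\big[\mu x_j-r_j\log(x_j+b)\big]+\frac\lambda2(\log x)^\top L\log x .
$$

The critical point equations are $\mu q_i-r_iq_i/(q_i+b)+\lambda(Lu)_i=0$. Summing them gives $\mu=\sum_ir_iq_i/(q_i+b)\in(0,1/(1+b))$. Set $x_0=e^{-2}b$. Then

$$
r_j/\mu>r_*(1+b)=b/\ell\ge b+x_0 .
$$

At the smallest coordinate, $(Lu)_i\le0$, so $q_i+b\ge r_i/\mu$. Thus every critical point lies in $\{\min_i x_i>x_0\}$.

On this set, $s_j:=r_j/(\mu(x_j+b))\ge\sigma(h_j)$. The second derivative of the $j$th bracket along a line in $z$ is

$$
\mu x_jv_j^2\big[1-1/h_j+s_jD(h_j)\big].
$$

By Lemma 2 and convexity of the penalty, $G_\mu$ is strictly convex in $z$. So $q$ is its unique minimizer on this set. On the simplex, $G_\mu-f$ is constant. Any other critical point $q'$ would therefore have $f(q)<f(q')$. Exchanging $q$ and $q'$ gives a contradiction.

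**Part (b): localization.** The hypothesis gives $r_*\ge(1+e^2)x_0=x_1+\delta$. By Lemma 1, a critical point has $q_j\ge x_1$ and

$$
\sum_j\frac{r_j}{q_j}\le\Big(1+\frac\delta{x_1}\Big)\sum_j\frac{r_j}{q_j+\delta}\le K\Big(1+\frac\delta{x_1}\Big).
$$

The remaining constraint follows from $|q|=1$, so $q\in\Omega$.

Use the notation of the proof of Lemma 1, and put $\eta=\gamma-\varepsilon/e\ge0.98\gamma$. Everywhere on $\Omega$,

$$
b_j\le\delta(1+eKx_0)=(1-\eta)e^2x_0,\qquad s_j\ge\sigma(h_j),\qquad t_i\le\varepsilon\,\frac{1+e^2}{1+e^2\gamma}. \tag{4}
$$

**Part (b): convexity.** The penalty is convex in $z$. The second derivative of the rest of $G$ is

$$
Q=\sum_ix_iv_i^2(1-s_i-t_i)\Big(1-\frac1{h_i}\Big)+\sum_j\frac{s_j}{y_j}(x_jv_j+\dot b_j)^2,
\qquad \dot b_j=\sum_iB_{ji}x_iv_i .
$$

Put $\pi_j=x_j/y_j$ and $N_j=\sum_iB_{ji}x_iv_i^2$. Cauchy–Schwarz gives $\dot b_j^2\le b_jN_j$, and hence

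$$
\frac{2x_j|v_j\dot b_j|}{y_j}\le\eta\,\pi_j(1-\pi_j)x_jv_j^2+\frac{N_j}\eta .
$$

Also $\sum_js_jN_j=\sum_it_ix_iv_i^2$. Dropping the nonnegative terms containing $\dot b_j^2$ and $t_i/h_i$, we obtain

$$
Q\ge\sum_ix_iv_i^2\Big\{1-\frac1{h_i}+s_i\Big[\frac1{h_i}-(1-\pi_i)(1+\eta\pi_i)\Big]-t_i\Big(1+\frac1\eta\Big)\Big\}.
$$

By (4),

$$
(1-\pi_i)(1+\eta\pi_i)\le\frac{1-\pi_i}{1-\eta\pi_i}=\frac{b_i}{b_i+(1-\eta)x_i}\le\frac{e^2}{e^2+e^{h_i}} .
$$

So the square bracket is at least $D(h_i)$. Since $e^{h_i}\ge1+e^2\gamma$, Lemma 2 bounds the terms in braces, other than the last, below by

$$
\frac{\gamma}{2(\gamma+1+e^{-2})}\ge\frac{0.5\,\gamma}{\gamma+1.14}.
$$

For the last term, use (4) and the inequality $(\gamma+1.14)^2\le1.3(1+e^2\gamma)$ on $[0,1]$:

$$
t_i\Big(1+\frac1\eta\Big)\le\frac{\gamma^2}{25}\cdot\frac{8.39}{1+e^2\gamma}\cdot\frac{\gamma+1.14}\gamma\le\frac{0.44\,\gamma}{\gamma+1.14}.
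$$

The difference is at least $0.06\gamma/2.14>\gamma/40$, which proves (2). Every critical point thus minimizes a strictly convex function on a convex set, so there is only one.

**Part (b): computation.** We use the following result [14, §4.3]. A linear function can be weakly optimized in oracle-polynomial time over a convex body, given a weak membership oracle, an enclosing ball, and an inscribed ball with known centre.

Apply it to the set of $(z,y)$ with $x(z)\in\Omega$ and $G(x(z))\le y\le G(r)+2$, and minimize $y$. The defining functions can be evaluated to any precision in polynomial time. On this set, $x_1\le x_i\le1+eKx_0$ and $h_i\ge\log(1+e^2\gamma)$. The diameter of the set and the Lipschitz constants of these functions near it are therefore at most $2^{\rm poly}$.

The point $x=r$, $y=G(r)+1$ satisfies every constraint with slack at least $2^{-\rm poly}$. Indeed, $r_j\ge x_1+\delta$, $\sum_j\max(r_j,ex_0)\le1+(e-1)Kx_0$, and $\sum_jr_j/r_j=K$. This supplies the inscribed ball and, by convexity, the weak membership oracle. Finally, normalize the output and use (1). ∎

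### Proof of Lemma 3

Put $\beta=-\log a>2$. At $\omega_0=1/(2\beta)$, the critical points of (3) solve $U=\beta\tanh(U/2)$. Strict concavity of $\tanh$ on $(0,\infty)$ shows that $V_{\omega_0}$ has exactly two global minimizers $\pm U_0$. They are nondegenerate, and $0<U_0<\beta$.

Choose small closed intervals $I^-\subset(-\beta,0)$ and $I^+\subset(0,\beta)$ around them. For a sufficiently small closed interval $J$ around $\omega_0$, the family $P_\omega=V_\omega$, $\omega\in J$, has the following properties, with uniform margins:

1. $P_\omega''>0$ on $I^-\cup I^+$.
2. The infimum of $P_\omega$ outside the interiors of $I^\pm$ exceeds both $\min_{I^-}P_\omega$ and $\min_{I^+}P_\omega$.
3. $\min_{I^+}P_\omega-\min_{I^-}P_\omega$ has opposite signs at the two ends of $J$.

Property 3 holds because $(U+\beta)^2$ is larger on $I^+$ than on $I^-$.

The term $e^U/R$ is positive and tends to zero in $C^2(I^\pm)$. So $V_\omega+e^U/R$ has the same three properties for large $R$. Fix such an $R$, and put $w=R\omega$.

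Let $\phi(u)$ be $e^u-(1+a)\log(1+e^u)$ minus its minimum. Since $\phi'(u)=e^u(e^u-a)/(1+e^u)$, we have $\phi''(-\beta)>0$ and $\phi(u)\ge c_0\min\{1,(u+\beta)^2\}$ for some $c_0>0$. Put $\nu=w/M$. Minimizing $g$ over the leaves gives, up to a constant,

$$
P_\omega(U)=e^U-R\log(1+e^U)+\chi(U),\qquad \chi(U)=M\min_u\Big[\phi(u)+\frac\nu2(U-u)^2\Big].
$$

Let $U$ range over a compact interval, and let $M\to\infty$. A minimizing $u$ satisfies $\phi(u)\le\nu(U+\beta)^2/2$, so it tends uniformly to $-\beta$. It is therefore unique and smooth in $U$, with $u'(U)=\nu/(\phi''+\nu)>0$. Moreover,

$$
\tfrac w2(U-u)^2\le\chi\le\tfrac w2(U+\beta)^2,\qquad \chi'=w(U-u),\qquad \chi''=w(1-u').
$$

Thus $P_\omega\to RV_\omega+e^U$ in $C^2$ on compact intervals, uniformly over $\omega\in J$.

If $|U+\beta|\ge\Lambda+1$, then either $|u+\beta|\ge1$ or $|U-u|\ge\Lambda$. Hence $\chi(U)\ge\min\{Mc_0,w\Lambda^2/2\}$. The function $e^U-R\log(1+e^U)$ is bounded below. Choosing first $\Lambda$ and then $M$ large therefore gives properties 1–3 for $P_\omega$.

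By continuity, some $\omega\in J$ makes the two minima equal. Then $g$ has exactly two global minimizers, and $u^-<u^+$ because $u'(U)>0$. Its Hessian at each is positive definite, since the leaf block is positive and the Schur complement is $P_\omega''$. By property 2 and the quadratic term, sublevel sets slightly above $\min g$ are compact. These facts give the growth bound. ∎

### Proof of Theorem 3

We reduce from Minimum Bisection, which is NP-hard [15]. Given a graph $H$ on an even number $d$ of vertices, the task is to find a set of $d/2$ vertices with the smallest cut. Call this value $\mathrm{OPT}$. We may assume that $d$ is large.

**The instance.** Fix a rational $a<e^{-2}$ with $1/(1+a)<\ell_0$, and take $R,M,w$ from Lemma 3. For $X=(U,u_1,\dots,u_M)$, let $m(X)=e^U+\sum_ke^{u_k}$. Put $m^\pm=m(X^\pm)$ and $\bar m=(m^++m^-)/2$. Note that $m^-<m^+$.

Create one root class. For each vertex of $H$, create a hub class and $M$ leaf classes. Thus $K=1+d(M+1)$. With $\kappa=d^{-10}$, use these edges:

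- each hub is joined to its leaves, with weight $1$;
- hubs adjacent in $H$ are joined, with weight $\kappa$;
- each hub is joined to the root, with weight $\kappa/d^2$.

Take symmetric noise with $b=\varepsilon_1/K$, where $\varepsilon_1\le\varepsilon_0$ is a small rational constant. Define

$$
\rho_{\rm hub}=Rb,\qquad \rho_{\rm leaf}=(1+a)b,\qquad \rho_{\rm root}=1+b-bd\bar m,
$$

$$
Z=\sum_j\rho_j,\qquad r=\rho/Z,\qquad \lambda=\frac{bw}{MZ}.
$$

Both $Z$ and $\rho_{\rm root}$ are $1+O(\varepsilon_1)$. For small $\varepsilon_1$, we therefore have $\varepsilon<\varepsilon_0$ and

$$
\ell=\frac Z{(1+a)(1+b)}<\ell_0,\qquad C^{-1}r=(1+Kb)r-b\mathbf 1\in\Delta .
$$

**The energy.** Let $X_v$ collect the values $\log(q_j/b)$ on the star of $v$, with hub coordinate $U_v$. Put

$$
m=\sum_vm(X_v),\qquad \xi=\frac{b(m-d\bar m)}{\rho_{\rm root}}.
$$

Then $q_{\rm root}+b=\rho_{\rm root}(1-\xi)$. Up to an additive constant, $Zf/b$ equals $E=E_0+E_1$, where

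$$
E_0=\sum_v\big(g(X_v)-\min g\big)+\frac{\rho_{\rm root}}b\big(-\xi-\log(1-\xi)\big),
$$

$$
E_1=\frac{\kappa w}{2M}\Big[\sum_{vv'\in H}(U_v-U_{v'})^2+d^{-2}\sum_v\log^2\frac{be^{U_v}}{q_{\rm root}}\Big].
$$

For small $\varepsilon_1$, we have $\xi\in[-1,1)$ and $\rho_{\rm root}\le2$. On this range, $-\xi-\log(1-\xi)\ge\xi^2/8$. So the last term of $E_0$ is at least $b(m-d\bar m)^2/16$.

Put $\Gamma=w(U^+-U^-)^2/(2M)$. Given a bisection $S$, set $X_v=X^+$ on $S$ and $X_v=X^-$ elsewhere. This is feasible because $bd\bar m<1/2$. It gives $E_0=0$ and $E_1=\kappa\Gamma(\operatorname{cut}(S)+o(1))$. Hence

$$
\min E\le\kappa\Gamma(\mathrm{OPT}+o(1))=O(d^{-8}).
$$

Now suppose that $E(q)\le\min E+\kappa\Gamma/2$, and let $S=\{v:U_v>0\}$. By Lemma 3, each $X_v$ is within $O(d^{-4})$ of $X^+$ if $v\in S$, and of $X^-$ otherwise. The last term of $E_0$ gives $m-d\bar m=O(d^{-7/2})$. On the other hand,

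$$
m-d\bar m=(|S|-d/2)(m^+-m^-)+O(d^{-3}).
$$

Thus $|S|=d/2$. Finally, $E\ge E_1\ge\kappa\Gamma(\operatorname{cut}(S)-O(d^{-2}))$. So $\operatorname{cut}(S)\le\mathrm{OPT}+1/2+o(1)$, and $S$ is a minimum bisection. In units of $f$, the permitted error is $b\kappa\Gamma/(2Z)=\Theta(K^{-11})$.

**Stability.** Let $f'$ be the objective for parameters with $\|r'-r\|_1\le K^{-13}$ and $|\lambda'/\lambda-1|\le K^{-13}$. Omit from each objective its constant entropy term.

The two data terms differ by $O(K^{-13}\log K)$ uniformly, because $(Cq)_j\ge b/(1+Kb)$. At the uniform prior, both objectives equal $\log K$. So at a near-minimizer of either, the penalties are $O(\log K)$ and differ by $O(K^{-13}\log K)$. It follows that

$$
f'(q)\le\min f'+K^{-12}\quad\Longrightarrow\quad E(q)\le\min E+\kappa\Gamma/2. \tag{5}
$$

In particular, the hubs with $q_j>b$ then form a minimum bisection.

We may therefore round $r$ to a histogram of $n'=K^{40}$ points, treating all stars alike, and round $\lambda$ to a rational number. The restrictions in the theorem are preserved. A multinomial sample of this size from $r$ also qualifies with probability tending to one, since its expected $\ell_1$ error is at most $\sqrt{K/n'}$.

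**Part (a).** Let $H$ have no edges, so that the label graph is a tree. On the sublevel set in (5), $S$ is a bisection and is locally constant. Permuting the stars preserves $f'$ and acts transitively on bisections. Hence at least $\binom d{d/2}=2^{\Omega(K)}$ components contain a global minimizer.

**Part (b).** An error of $K$ in $F$ is an error of $K^{-39}$ in $f'$, so (5) applies.

The real constants $w$ and $\bar m$ need not be computed. They lie in a fixed rectangle depending only on $\ell_0$. Enumerate a grid of mesh $K^{-14}$ in that rectangle. Run the proposed algorithm on each resulting instance, stopping at its polynomial time bound. At least one instance is valid and satisfies (5). Return the best bisection found.

**Part (c).** The Hessian of $f'$ in $\theta$ is bounded by a constant. So $f'\le\min f'+K^{-12}/4$ on a ball of radius $K^{-7}$ about a minimizer. This ball has volume $e^{-O(K\log K)}$.

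Also $\min f'\le\log K$, the data term is nonnegative, and $\lambda'\lambda_2(L)\ge K^{-O(1)}$. Comparison with a Gaussian integral gives

$$
\int e^{-(f'-\min f')}\,d\theta\le e^{O(K\log K)} .
$$

The posterior probability that $f'>\min f'+K^{-12}$ is therefore at most

$$
\exp\Big(-(n'-1)K^{-12}+\tfrac14n'K^{-12}+O(K\log K)\Big)=o(1).
$$

By (5), a sampler with total variation error at most $1/2$ returns a minimum bisection with probability at least $1/2-o(1)$. Run it repeatedly on the grid of part (b), and check the cuts. This puts the decision version of Minimum Bisection in RP. ∎

### Proof of Proposition 1

Relabel so that $W_{12}>0$. Set $q_1=1/4$, let $q_2\to0$, and share the remaining mass equally among the other classes. Take $\dot u=v=e_1-\mathbf 1/4$. Then $\sum_iq_iv_i=0$, and the squared Fisher–Rao speed is $\sum_iq_iv_i^2=3/16$.

Along a Fisher–Rao geodesic, $\sqrt q$ follows a great circle. Along a mixture geodesic, $q$ is affine. In both cases,

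$$
\ddot u_i=-cv_i^2+c',
$$

where $c'$ does not depend on $i$, and $c=1/2$ and $c=1$ respectively. Since $\sum_i(Lu)_i=0$, the second derivative of the penalty is

$$
\lambda\Big[v^\top Lv-c\sum_i(Lu)_iv_i^2\Big]=\lambda\Big[L_{11}-\frac c2(Lu)_1\Big].
$$

This tends to $-\infty$ as $q_2\to0$.

The data term equals $\log\sum_ie^{u_i}-\sum_jr_j\log(Ce^u)_j$ up to a constant. It is invariant under adding a multiple of $\mathbf 1$ to $u$, and its gradient and Hessian in $u$ are bounded. Its second derivative along these geodesics therefore stays bounded. ∎
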